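\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{High-SNR Converses for Dynamic Channel Acquisition in MU-MIMO with Distinct Coherence Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-division duplex base station that spends one uplink pilot on every coherence block of its $N$ users obtains $N(1-\kappa)$ downlink degrees of freedom (DoF), where $\kappa=\sum_n 1/T_n$ and $T_n$ is the coherence time of user $n$. Dynamic channel acquisition schemes take this price of one slot per block as given. We bound how much any other scheme can gain. We assume i.i.d.\ Rayleigh block fading with known block boundaries, at least $N$ antennas, and an uplink/downlink schedule that does not depend on the fading. Our main result allows arbitrary training, feedback and downlink coding. On average over independent uniform block offsets, the sum DoF exceeds $N(1-\kappa)$ by at most $12\kappa\le1$ if all $T_n\ge12N$, and by $O(\sqrt N)$ if all $T_n\ge5N$. Two further results hold for all coherence times and offsets. Under linear precoding, no acquisition protocol gains more than one DoF over slot-by-slot scheduling of orthogonal pilots. Under fixed, possibly non-orthogonal pilots and arbitrary downlink codes, the whole DoF region is within $\ell_1$-distance $O(N/\log N)$ of the orthogonal-pilot region. Short coherence times with both feedback and coding unrestricted remain open.
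\end{abstract}

\section{Introduction}
In a multiuser multiple-input-multiple-output (MU-MIMO) downlink, a base station (BS) serves many users in the same slot. To do so it needs channel state information at the transmitter (CSIT) \cite{Caire10}. In time-division duplex (TDD) systems, CSIT comes from uplink pilots by reciprocity, and every pilot takes a slot away from the downlink \cite{Marzetta10}.

Jiang, Zhou and Niu \cite{Jiang14} studied this dimensionality loss for users with distinct coherence times $T_1,\dots,T_N$. They charge user $n$ one slot in every $T_n$. Serving all users then yields
\begin{equation}\label{eq:formula}
N(1-\kappa),\qquad \kappa\triangleq\sum_{n=1}^N\frac1{T_n},
\end{equation}
degrees of freedom (DoF), and when $\kappa$ is large the BS must choose which channels to acquire. They propose dynamic channel acquisition (DCA) rules for this choice. Their notion of throughput-optimality is relative to a frame structure built on orthogonal pilots. It leaves open whether one slot per block is the true price of CSIT. Users could superpose pilots, echo what they receive, or shape their signals according to their own channels, and the BS could code across slots.

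Most existing work optimizes a given training architecture \cite{Hassibi03,Jose11,Kobayashi11}, including designs for heterogeneous mobility \cite{Hajri18} and designs that combine pilots with feedback \cite{Salim09}. For a common coherence block of length $T$, the customary benchmark is $T/4$ DoF. It comes from letting the receivers cooperate and applying the non-coherent capacity result of \cite{Zheng02}. Unequal blocks are treated in \cite{Fadel16}, but without CSIT. Converses for broadcast channels with delayed or imperfect CSIT \cite{MAT12,Tandon12,deKerret13,Chen13,Davoodi16} assume a statistical model for the estimation error, and so do not cover the errors that an arbitrary protocol can produce. The feedback scaling law of \cite{Jindal06} concerns quantized channels with zero-forcing. To our knowledge, no converse matching (\ref{eq:formula}) was known for unsynchronized blocks with lengths of order $N$. As Section~\ref{sec:mot} explains, a bound that allows free feedback cannot provide one.

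We prove such converses for i.i.d.\ Rayleigh block fading, with at least $N$ antennas, known block boundaries, and a fading-independent uplink/downlink schedule. The main contributions are:
\begin{itemize}
\item We give an outer bound on the sum DoF that holds for all acquisition protocols, downlink codes and coherence patterns (Theorem~\ref{thm:outer}).
\item We deduce that (\ref{eq:formula}) is the sum-capacity pre-log to within one DoF if all $T_n\ge12N$, and to within $O(\sqrt N)$ if all $T_n\ge5N$. Both statements hold on average over independent uniform block offsets, and for all offsets if the $T_n$ are pairwise coprime (Theorem~\ref{thm:main}).
\item For every coherence pattern, we show that no acquisition protocol gains more than one DoF over slot-by-slot DCA when the precoding is linear (Theorem~\ref{thm:lin}). The resulting limit for coherence time $T$ and fully staggered blocks is $(1-1/\sqrt2)T+O(1)$.
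\item For every coherence pattern, we show that fixed pilots of any form, with any downlink code, enlarge the DoF region of slot-by-slot DCA by at most $O(N/\log N)$ in total (Theorem~\ref{thm:open}).
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:mot} gives motivating examples. Section~\ref{sec:genie} treats unrestricted schemes, and Section~\ref{sec:load} treats arbitrary coherence times. Section~\ref{sec:num} evaluates the bounds and Section~\ref{sec:con} concludes. Matrices and vectors are boldface, $(\cdot)^*$ is the entrywise conjugate, $\ent$ is differential entropy, and logarithms are natural unless a base is shown.

\section{System Model and Preliminaries}\label{sec:model}
A BS with $M$ antennas serves $N$ single-antenna users, where $M\ge N\ge2$. The blocks of user $n$ have length $T_n$ and start at the slots congruent to an offset $\phi_n$ modulo $T_n$. Lengths and offsets are known to all. The channel $\bm h_n(t)\sim\mathcal{CN}(\bm0,\bm I_M)$ is constant in each block, and independent across blocks and users. We write $T_{\min}$ and $T_{\max}$ for the extreme block lengths.

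A scheme of length $\nu$ fixes a set $\U\subseteq\{1,\dots,\nu\}$ of uplink slots. The received signals are
\begin{align}
\bm v(t)&=\textstyle\sum_n\bm h_n(t)u_n(t)+\bm z_0(t), && t\in\U,\\
y_n(t)&=\bm h_n(t)^\T\bm x(t)+z_n(t), && t\notin\U.
\end{align}
The noises are independent standard complex Gaussian, and $\E|u_n(t)|^2\le P$ and $\E\|\bm x(t)\|^2\le P$.

The BS holds independent uniform messages $W=(W_1,\dots,W_N)$, and all nodes share independent randomness $\omega$. The vector $\bm x(t)$ is any function of $W$, $\omega$ and the earlier uplink observations. The symbol $u_n(t)$ is any function of $\omega$, the earlier outputs of user $n$, and its own channels up to slot $t$. Thus users know their own channels for free. For decoding, each user is also given
\[
\Omega\triangleq(\omega,\ \text{all channels},\ \text{all uplink noises}).
\]
These gifts only strengthen the converses.

\begin{defn}
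A vector $\bm d\ge\bm0$ is \emph{achievable} if there are rates $R_n(P)$, attainable with vanishing error probability as $\nu\to\infty$, such that $\liminf_{P\to\infty}R_n(P)/\log P\ge d_n$ for all $n$. The \emph{sum DoF} $d_\Sigma$ is the supremum of $\sum_nd_n$ over such vectors.
\end{defn}

\begin{defn}
(\emph{Slot-by-Slot DCA}) A \emph{pilot schedule} assigns each uplink slot to at most one block containing it. That block is then \emph{acquired}, and its user is served in all later downlink slots of the block. The region $\mathcal D_0$ consists of the vectors $\bm d\ge\bm0$ dominated by a limit, as $\nu\to\infty$, of the fractions of slots in which the users are served. Its largest sum is denoted by $d_0$.
\end{defn}

The region $\mathcal D_0$ is closed, and it is convex by time sharing. It is achievable by zero-forcing, since one pilot gives an estimation error of variance $O(1/P)$ \cite{Caire10}. Sending a pilot whenever some current block is unacquired uses at most one slot per block, so
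\begin{equation}\label{eq:inner}
d_\Sigma\ge d_0\ge N(1-\kappa).
\end{equation}

For $j\le t$, let $N_t(j)$ be the number of users whose block at time $t$ started at or before slot $j$. Define
\begin{equation}\label{eq:r}
r(t)\triangleq\min_{s\le t}\big[N_t(s)+|\U\cap(s,t)|\big].
\end{equation}

\begin{lemma}\label{lem:greedy}
For every $\U$, some pilot schedule serves at least $r(t)$ users in every downlink slot $t$.
\end{lemma}
\begin{IEEEproof}
Give each uplink slot to the unacquired current block that ends last, if there is one. Fix $t$, and let $s$ be the last uplink slot before $t$ not given to a block containing $t$. If there is none, take $s\le0$ with $N_t(s)=0$. By the rule, the $N_t(s)$ blocks containing both $s$ and $t$ were acquired before $s$. Each uplink slot in $(s,t)$ acquires one more block containing $t$.
\end{IEEEproof}

\section{Motivations}\label{sec:mot}
Three informal examples show what a converse must overcome. They are not used in the proofs.

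First, one uplink slot can serve more than one user. Let $M=N=2$, with aligned blocks of length $T$. User $n$ sends $c/h_{n,n}$ with $c=\sqrt P/\log P$, and stays silent in the rare event that this exceeds its power. Up to noise, the BS receives
\[
c\,\big(1+h_{2,1}/h_{2,2},\ 1+h_{1,2}/h_{1,1}\big)^\T.
\]
It learns both channel directions and obtains $2(1-1/T)=N(1-\kappa)+\kappa$ DoF. Hence a converse cannot rest on the rank of a pilot matrix.

Second, coding across slots creates DoF without current CSIT. Unequal or staggered blocks permit blind interference alignment \cite{Jafar12,Zhou12}. A pilot sent late in a block provides delayed CSIT for the earlier slots, which is also useful \cite{MAT12}.

Third, free feedback changes the answer. Let $T_n=cN$ for an integer $c$, with one block starting every $c$ slots, so that $\kappa=1/c$. Suppose the BS uses $k$ antennas and sees all $y_n(t)$ at no cost. It learns each new channel from $k$ slots of data meant for other users. At most $\lceil\kappa k\rceil$ users are in this learning phase at once, so $k$ streams can be sustained when $k+\lceil\kappa k\rceil\le N$. This gives about
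\begin{equation}\label{eq:free}
\frac{N}{1+\kappa}=N(1-\kappa)+\frac{\kappa^2}{1+\kappa}N
\end{equation}
DoF. For fixed $\kappa$, the excess over (\ref{eq:formula}) is linear in $N$. A tight converse must therefore account for what the uplink can carry.

\section{Genie-Aided Converse for Unrestricted Acquisition}\label{sec:genie}
\subsection{The Row-Space Genie}
An uplink slot delivers $M$ complex symbols, and $M$ may be far larger than $N$. We remove this excess with a genie. At time $t$, it reveals all expired channels. For each $j$, it also reveals the span of the current channels whose blocks started by slot $j$.

Let $s_n$ be the first slot of the current block of user $n$, and let $p_n=N_t(s_n)$. The channel of user $n$ now lies in a known space of dimension $p_n$, so its direction has $p_n-1$ unknown coordinates. An earlier uplink slot $j$ supplies at most $N_t(j)$ useful symbols, whatever was sent. The number of coordinates still missing is thus at least
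\begin{equation}\label{eq:m}
m(t)\triangleq\max_{s\le t}\Big[\sum_{n:\,s_n>s}(p_n-1)-\sum_{j\in\U\cap(s,t]}N_t(j)\Big]\ge0 .
\end{equation}

\begin{theorem}\label{thm:outer}
(\emph{Outer Bound for All Schemes}) For all block lengths and offsets,
\begin{equation}\label{eq:outer}
d_\Sigma\le\limsup_{\nu\to\infty}\ \max_{\U}\ \frac1\nu\sum_{t\notin\U}\Big[N-\frac{m(t)}{2N-1}\Big].
\end{equation}
\end{theorem}
\begin{IEEEproof}
We redraw a user's channel several times from its posterior law. Each copy sees statistically the same interference as the true user. If many coordinates are missing, the copies together resolve much of the transmitted signal, so this interference cannot be small. See Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{remark}
Statistically equivalent virtual receivers are a standard device \cite{Weingarten07,Tandon12}. The difficulty here is that the posterior is produced by the protocol. It need not be Gaussian, and it can depend on the messages. The genie makes this dependence negligible given the past inputs, and Lemma~\ref{lem:det} replaces the Gaussian assumption.
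\end{remark}

\subsection{The Sum DoF}
\begin{theorem}\label{thm:main}
(\emph{One Slot per Block}) Let the offsets be independent and uniform. The scheme may depend on them. For all offsets $d_\Sigma\ge N(1-\kappa)$, and the following hold.
\begin{enumerate}
\item[(a)] If $T_{\min}>4N$ and $\kappa\le1/12$, in particular if all $T_n\ge12N$, then
\[
\E[d_\Sigma]\le N(1-\kappa)+12\kappa .
\]
\item[(b)] If $(1-\kappa)T_{\min}\ge4N$, in particular if all $T_n\ge5N$, then for an absolute constant $c_0$,
\[
\E[d_\Sigma]\le N(1-\kappa)+c_0\sqrt N .
\]
\end{enumerate}
If the $T_n$ are pairwise coprime, both bounds hold for every choice of offsets, without the expectation.
\end{theorem}
\begin{IEEEproof}
Regard block starts as arrivals to a queue served by uplink slots. Skipping an uplink slot gains $N$ in (\ref{eq:outer}), but leaves a backlog that raises $m(t)$ for many later slots. Appendix~\ref{app:main} compares the two effects.
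\end{IEEEproof}

\begin{remark}
By (a), the optimal scheme loses between $N-12$ and $N$ downlink symbols per coherence block on average, for every $M\ge N$. Some condition on the block lengths is needed. If $T_n=T<2N$, serving $\lfloor T/2\rfloor$ users beats (\ref{eq:formula}) by about $(2N-T)^2/(4T)$. So the factor $5$ in (b) cannot be lowered below $2$.
\end{remark}

\section{Converses for Arbitrary Coherence Times}\label{sec:load}
When coherence times are short, users must be selected and the benchmark becomes $d_0$. We cover every coherence pattern by restricting either the precoding or the acquisition protocol.

\subsection{Linear Precoding with Any Protocol}
As in \cite{Jiang14}, let the BS choose beams $\bm f_1(t),\dots,\bm f_N(t)$ of total power at most $P$. User $n$ is credited the rate $\log(1+\gamma_n(t))$, where
\[
\gamma_n(t)=\frac{|\bm h_n(t)^\T\bm f_n(t)|^2}{1+\sum_{k\ne n}|\bm h_n(t)^\T\bm f_k(t)|^2}.
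\]
The beams may be any functions of what the BS knows, and the acquisition protocol is unrestricted. Let $d_{\rm lin}$ be the largest pre-log of the long-run average expected sum rate.

\begin{theorem}\label{thm:lin}
(\emph{Near-Optimality under Linear Precoding}) For all block lengths and offsets, $d_0\le d_{\rm lin}\le d_0+1$. More precisely, in every downlink slot,
\begin{equation}\label{eq:lin}
\sum_n\E\log(1+\gamma_n(t))\le(r(t)+1)\log P+o(\log P).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:lin} proves (\ref{eq:lin}), uniformly over schemes and slots. Lemma~\ref{lem:greedy} then gives $d_{\rm lin}\le d_0+1$, and zero-forcing gives $d_{\rm lin}\ge d_0$.
\end{IEEEproof}

\begin{corollary}\label{cor:T}
(\emph{The Limit for Coherence Time $T$}) Let $T\ge3$, and with $\ell$ ranging over the positive integers put
\[
d^*(T)\triangleq T-\frac12-\min_{\ell}\Big[\frac\ell2+\frac{T(T-1)}{4\ell}\Big],
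\]
so that $d^*(T)=(1-1/\sqrt2)T+O(1)$. If all $T_n\le T$, then $d_{\rm lin}\le d^*(T)+1$. If all $T_n=T$ and every residue modulo $T$ is an offset, then $d_0=d^*(T)$.
\end{corollary}
\begin{IEEEproof}
We use a result of Antoniuk, Dudek and Ruci\'nski \cite[Lemma~2.2]{ADR}. If $\nu$ consecutive integers are two-colored with no run of length $T$, then the number of equally colored pairs at distance less than $T$ is at least
\[
\nu\min_\ell\Big[\ell+\frac{T(T-1)}{2\ell}-T\Big]-2(T-1)^2 .
\]
The total service of a pilot schedule is at most the number of pairs $j\in\U$, $t\notin\U$ with $0<t-j<T$. Shortening longer runs to length $T-1$ leaves this number unchanged. Up to a term bounded in $\nu$, it is half the number of unequally colored pairs at distance less than $T$. Hence $d_0\le d^*(T)$, and Theorem~\ref{thm:lin} applies.

For equality, alternate $\ell$ uplink and $\ell$ downlink slots, with a minimizing $\ell\in[(T-1)/2,T-1]$. Give each uplink slot to a block starting there. Each period provides service $\ell^2-\binom{2\ell-T+1}{2}=2\ell\,d^*(T)$.
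\end{IEEEproof}

\subsection{Open-Loop Training with Any Code}
Call a scheme \emph{open-loop} if the $u_n(t)$ are fixed numbers. They may depend on $P$, and any number of users may transmit together. The downlink code is unrestricted.

\begin{theorem}\label{thm:open}
(\emph{Asymptotic Throughput-Optimality}) Let $N\ge4$, with arbitrary block lengths and offsets. If $\bm d$ is achievable by open-loop schemes, then some $\bm d'\in\mathcal D_0$ satisfies
\[
\sum_n|d_n-d_n'|\le\frac{7N}{\lfloor\frac12\log_2N\rfloor}+\sqrt N .
\]
\end{theorem}
\begin{IEEEproof}
The estimation accuracies produced by any pilots form a fractional pilot schedule. A comparison of nested random sets of users then shows that the DoF exceed these accuracies by little. See Appendix~\ref{app:open}.
\end{IEEEproof}

\begin{remark}
Non-orthogonal pilots, blind alignment and delayed CSIT thus add a vanishing amount per user, even in combination. The statement is asymptotic, and the bound is informative only for very large $N$. The use of nested sets follows \cite{MAT12,deKerret13,Chen13}. Users with different block boundaries are not exchangeable, so we compare each user with one whose block is younger.
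\end{remark}

\section{Numerical Results}\label{sec:num}
The following values are computed from the formulas above. Table~\ref{tab} takes $N=T$ users with $T_n=T$ and all offsets distinct. Staggering raises the DoF above $T/4$. Under linear precoding, Theorem~\ref{thm:lin} excludes most of the remaining gap to the free-feedback value (\ref{eq:free}).

\begin{table}[!t]
\caption{Sum DoF with fully staggered blocks}
\label{tab}
\centering
\begin{tabular}{rrrrr}
\hline
$T$ & $T/4$ & $d_0$ & Bound on $d_{\rm lin}$ & Free feedback\\
\hline
20 & 5 & 5.71 & 6.71 & 10\\
200 & 50 & 58.43 & 59.43 & 100\\
1000 & 250 & 292.75 & 293.75 & 500\\
\hline
\end{tabular}
\end{table}

For unrestricted schemes, take $N=220$ and $T_n=2200$, with one block starting every $10$ slots. Then $\beta=0.4$ in (\ref{eq:beta}), and (\ref{eq:gap}) gives $198\le d_\Sigma\le198.27$. The free-feedback value is $200$.

\section{Conclusions}\label{sec:con}
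For fading-independent schedules, independent uniform offsets and coherence times of at least $5N$, the pilot formula (\ref{eq:formula}) is the sum-capacity pre-log to first order in $N$. For all coherence patterns, slot-by-slot DCA is within one sum DoF of every linear precoding scheme. Its region is within $O(N/\log N)$ of that of all open-loop schemes.

We have not determined $d_\Sigma$ when coherence times are short and both feedback and coding are unrestricted. Worst-case offsets in Theorem~\ref{thm:main}, and schedules that adapt to the fading, are also left open.

\appendices
\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}
In Appendices \ref{app:outer}, \ref{app:lin} and \ref{app:open}, $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$. They may depend on $M$, $N$ and $T_{\max}$, but not on the scheme, the slot or $\nu$. We omit the Fano terms, which vanish after division by $\nu$. We write $\bm y(t)$ for the vector of outputs and $Y^{t-1}$ for all outputs before slot $t$.

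Suppose $\bm y=\bm\xi+\bm z\in\mathbb C^p$, where $\bm z$ is standard noise independent of $(\bm\xi,C)$. Put
\[
J(\bm y|C)\triangleq\ent(\bm y|C)-p\log(\pi e)=I(\bm\xi;\bm y|C).
\]
This quantity is nonnegative, obeys the chain rule, and decreases under conditioning. By Cauchy--Schwarz, a coordinate of a received signal has mean modulus $O(\sqrt P)$. It therefore contributes at most $\log P+O(1)$ to $J$.

If $\bm B$ is an invertible matrix determined by $C$, then
\begin{multline}\label{eq:L}
J(\bm B\bm\xi+\bm z|C)\ge J(\bm\xi+\bm z|C)\\
+\E\log|\det\bm B|^2-p\,\E\log(1+\|\bm B\|^2).
\end{multline}
Indeed, with $c^2=1+\|\bm B\|^2$, the noise $\bm z$ has the law of $\bm B\bm z'/c$ plus independent Gaussian noise. Remove the latter, factor out $\bm B$, and use $I(\bm\xi;\bm\xi+\bm z'/c\,|C)\ge I(\bm\xi;\bm\xi+\bm z'|C)$.

\begin{lemma}\label{lem:det}
Let $\bm g\in\mathbb C^p$ satisfy $\E\|\bm g\|^2=O(1)$ and $\ent(\bm g|C)\ge-O(\log P)$. Let the rows of the $p\times p$ matrix $\bm B$ be conditionally i.i.d.\ copies of $\bm g$ given $C$. Then
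\[
\E\log|\det\bm B|^2\ge\ent(\bm g|C)-O(\log\log P).
\]
\end{lemma}
\begin{IEEEproof}
We start with a crude bound. Let $c$ be the coordinate of a row along a unit vector that is determined by, and orthogonal to, the earlier rows. Then $\ent(\bm g|C)\le\ent(c)+O(1)$. Comparison with the density proportional to $|c|^{-1}e^{-|c|^2}$ gives $\ent(c)\le\E\log|c|+O(1)$. Now $|\det\bm B|$ lies between the product of these $|c|$ and the product of the row norms. Hence $\E\big|\log|\det\bm B|\big|=O(\log P)$.

Take one more copy and write it as $\bm B^\T\bm c$. Then
\[
\ent(\bm g|C)=\ent(\bm B^\T\bm c\,|C,\bm B)\le\E\log|\det\bm B|^2+\sum_i\ent(c_i).
\]
By Cramer's rule, $|c_i|$ is a ratio of two identically distributed absolute determinants. So $\E\log|c_i|^2=0$ and $\E\big|\log|c_i|^2\big|=O(\log P)$. Comparison with the density $\frac{\epsilon}{2\pi}|c|^{-2}e^{-\epsilon|\log|c|^2|}$ gives
\[
\ent(c_i)\le\E\log|c_i|^2+\epsilon\,\E\big|\log|c_i|^2\big|+\log(2\pi/\epsilon).
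\]
Take $\epsilon=1/\log P$.
\end{IEEEproof}

\emph{Step 1) Reduction to one slot.} Let $C_n=(Y^{t-1},W_n,\Omega)$. Fano's inequality gives
\begin{align*}
\nu R_n&\le\sum_{t\notin\U}\big[\log P+O(1)-J(y_n(t)|C_n)\big],\\
\nu\sum_{k\ne n}R_k&\le I(W;Y^\nu|W_n,\Omega)=\sum_{t\notin\U}J(\bm y(t)|C_n).
\end{align*}
Add $N$ times the first line to the second, and sum over $n$:
\[
(2N-1)\nu\sum_nR_n\le\sum_{t\notin\U}\Big[N(2N-1)\log P-\sum_nD_n+O(1)\Big],
\]
where
\[
D_n\triangleq NJ(y_n(t)|C_n)-J(\bm y(t)|C_n)+(N-1)\log P.
\]
The chain rule gives $D_n\ge-O(1)$. It suffices to show, for a fixed downlink slot $t$, that
\begin{equation}\label{eq:goal}
\textstyle\sum_nD_n\ge m(t)\log P-o(\log P).
\end{equation}

\emph{Step 2) The genie.} Number the users so that $s_1\le\dots\le s_N$, and group those with equal $s_n$. Factor the matrix with rows $\bm h_n(t)^\T$ as $\bm G\bm Q$. Here $\bm Q$ has $N$ orthonormal rows, of which the first $p_n$ span the first $p_n$ channels. These rows are chosen group by group as functions of the spans alone. Thus $\bm G$ is block lower triangular, and we identify its $n$th row with $\bm g_n\in\mathbb C^{p_n}$.

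By the Gaussian QR decomposition, $\bm G$ is independent of $\bm Q$, and the rows of different groups are independent. Entries below the diagonal blocks are standard Gaussian. The diagonal block $\bm D$ ending in row $p$ has density proportional to $|\det\bm D|^{2(M-p)}e^{-\|\bm D\|_F^2}$. In particular, all entropies and logarithmic moments of $\bm G$ used below are finite.

Let $\bm Q_p$ be the first $p$ rows of $\bm Q$, and $\bm G_p$ the leading $p\times p$ part of $\bm G$. For $j<t$ and $p=N_t(j)$, define
\begin{align*}
\tilde{\bm v}(j)&=\bm G_p^\T(u_1(j),\dots,u_p(j))^\T+\bm Q_p^*\bm z_0(j), && j\in\U,\\
\bm\xi(j)&=\bm Q_p\bm x(j), && j\notin\U.
\end{align*}
Fewer than $T_{\max}$ of these vectors have $p>0$. Split $Y^{t-1}$ into $Y'$, received in expired blocks, and $Y''$, received in current blocks. Then $Y''$ consists of the vectors $\bm G_p\bm\xi(j)+\bm z$.

Let $\Theta$ consist of $\omega$, $\bm Q$, the channels of all blocks not containing $t$, and all uplink noise except the components $\bm Q_p^*\bm z_0(j)$ above. Let $\tilde V$ collect the $\tilde{\bm v}(j)$. The observation $\bm v(j)$ is the sum of $\bm Q_p^\T\tilde{\bm v}(j)$, noise contained in $\Theta$, and signals from expired blocks, which are functions of $(\Theta,Y')$. Hence all inputs $\bm x$ up to slot $t$ are functions of $(W,\Theta,Y',\tilde V)$.

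Round each $\bm\xi(j)$ to a Gaussian-integer vector $\bar{\bm\xi}(j)$, and set
\[
\Pi=\big(\Theta,Y',\tilde V,(\bar{\bm\xi}(j))_{j<t}\big),\qquad \Lambda=(\bm G,Y'').
\]
The pair $(\Pi,\Lambda)$ is equivalent to $(\Omega,Y^{t-1})$ together with the $\bar{\bm\xi}(j)$. From $(\Omega,Y^{t-1})$ one can compute $\bm\xi(j)+\bm G_p^{-1}\bm z$. Its rounding differs from $\bar{\bm\xi}(j)$ by an integer vector with bounded logarithmic moment, and hence bounded entropy. Therefore
\begin{equation}\label{eq:a}
\begin{aligned}
J(y_n(t)|C_n)&\ge J(y_n(t)|\Pi,\Lambda,W_n),\\
J(\bm y(t)|\Pi,\Lambda,W_n)&\ge J(\bm y(t)|C_n)-O(1).
\end{aligned}
\end{equation}

\emph{Step 3) The posterior barely depends on the messages.} We claim that
\begin{equation}\label{eq:b}
I(W;\Lambda|\Pi)=O(1).
\end{equation}
Consider an auxiliary system in which $Y''$ is generated from $\bar{\bm\xi}(j)$ instead of $\bm\xi(j)$. Its joint law is the product of the priors of $W$, $\Theta$ and $\bm G$ with Gaussian factors for $Y'$, $Y''$ and $\tilde V$. The factors for $Y'$, and the rule defining $\bar{\bm\xi}(j)$, involve only $(W,\Pi)$. The factors for $Y''$ and $\tilde V$ involve only $(\Lambda,\Pi)$. So in the auxiliary system, $W$ and $\Lambda$ are independent given $\Pi$.

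Conditional mutual information is at most the divergence from the true law to any law with this independence. Here the divergence is $\sum_j\E\|\bm G_p(\bm\xi(j)-\bar{\bm\xi}(j))\|^2=O(1)$, which proves (\ref{eq:b}).

\emph{Step 4) What the uplink supplies.} Fix $s\le t$, and let $\mathcal A=\{n:s_n>s\}$, with rows $\bm G_{\mathcal A}$. Let $\Xi$ consist of $W$, $\Theta$, the other rows of $\bm G$, all downlink noise, and the uplink noise up to slot $s$. Then $\Xi$ is independent of $\bm G_{\mathcal A}$ and determines all signals up to slot $s$. Together with $(\tilde{\bm v}(j))_{j>s}$, it determines $(\Pi,W)$.

Each such $\tilde{\bm v}(j)$ has $N_t(j)$ coordinates and fresh standard noise. It thus gives at most $N_t(j)(\log P+O(1))$ information about $\bm G_{\mathcal A}$. Hence
\begin{align}
\sum_{n\in\mathcal A}\ent(\bm g_n|\Pi,W)&\ge\ent(\bm G_{\mathcal A}|\Pi,W)\nonumber\\
&\ge-\sum_{j\in\U\cap(s,t]}N_t(j)\log P-O(1).\label{eq:c}
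\end{align}
Every term on the left is at most $O(1)$. Taking $\mathcal A$ to be all users shows that $\ent(\bm g_n|\Pi,W)\ge-O(\log P)$ for each $n$.

\emph{Step 5) Copies.} Fix $n$. Put $p=p_n$ and $\bm\xi=\bm Q_p\bm x(t)$, which is a function of $(\Pi,W)$. Draw $\Lambda_1,\dots,\Lambda_p$ independently from the law of $\Lambda$ given $(\Pi,W)$, and write $\Lambda^p$ for the collection. Let the rows of $\bm B$ be the resulting copies of $\bm g_n$. Each copy has the same joint law with $(\Pi,W)$ as the original. Subadditivity and (\ref{eq:L}) give
\begin{align*}
&pJ(y_n(t)|\Pi,\Lambda,W_n)\ge J(\bm B\bm\xi+\bm z|\Pi,\Lambda^p,W_n)\\
&\quad\ge J(\bm\xi+\bm z|\Pi,\Lambda^p,W_n)+\E\log|\det\bm B|^2-O(1).
\end{align*}
By conditional independence and (\ref{eq:b}),
\[
I(W;\Lambda^p|\Pi,W_n)\le I(W;\Lambda^p|\Pi)\le pI(W;\Lambda|\Pi)=O(1).
\]
So we may drop $\Lambda^p$ from the conditioning at a cost $O(1)$, and then condition on $\Lambda$. Applying (\ref{eq:L}) with the matrix $\bm G_p^{-1}$, we get
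\begin{align*}
&J(\bm\xi+\bm z|\Pi,\Lambda^p,W_n)\ge J(\bm G_p\bm\xi+\bm z|\Pi,\Lambda,W_n)-O(1)\\
&\quad\ge J(\bm y(t)|\Pi,\Lambda,W_n)-(N-p)\log P-O(1),
\end{align*}
because $\bm G_p\bm\xi+\bm z$ gives the first $p$ coordinates of $\bm y(t)$. Using $N\ge p$, (\ref{eq:a}) and Lemma~\ref{lem:det},
\[
D_n\ge(p_n-1)\log P+\ent(\bm g_n|\Pi,W)-o(\log P).
\]
Let $s$ attain the maximum in (\ref{eq:m}). Use this bound for $n\in\mathcal A$ and $D_n\ge-O(1)$ for the other users. With (\ref{eq:c}), this proves (\ref{eq:goal}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The lower bound is (\ref{eq:inner}). Write $\avg{\cdot}$ for the average over $t\le\nu$, and omit boundary terms that vanish as $\nu\to\infty$. Let $a(t)$ be the number of blocks starting at $t$, and let $\chi$ be the indicator of $\U$. Put $e=a-\chi$ and $\rho=\avg\chi$, and note that $\avg a=\kappa$. Let $A(s,t]$ and $E(s,t]$ be the sums of $a$ and $e$ over $(s,t]$.

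Schedules with $\rho\ge\kappa$ contribute at most $N(1-\kappa)$ to (\ref{eq:outer}). For $\rho<\kappa$ we will show that
\begin{equation}\label{eq:target}
\avg{(1-\chi)m}\ge2N^2(\kappa-\rho)-N\beta,
\end{equation}
where $\beta\ge0$ is a time average depending only on the block pattern. Since $N/(2N-1)\le2/3$, Theorem~\ref{thm:outer} then gives
\begin{equation}\label{eq:gap}
d_\Sigma\le N(1-\kappa)+\tfrac23\beta .
\end{equation}
For pairwise coprime lengths, all choices of offsets are time shifts of one another, so $\beta=\E\beta$. This gives the last claim of the theorem.

If $t-s\le T_{\min}$, every block starting in $(s,t]$ contains $t$. Then $N_t(j)=N-A(j,t]$ for $j\in(s,t]$, and (\ref{eq:m}) gives
\begin{align}
m(t)&\ge\sum_{j\in(s,t]}\big[e(j)(N-A(j,t])-a(j)\big]\label{eq:w1}\\
&=NE(s,t]-\sum_{i\in(s,t]}a(i)\big(E(s,i-1]+1\big).\label{eq:w2}
\end{align}

\emph{Part (a).} Let $\tau=4N$. Define the backlog and its interaction with arrivals by
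\[
q(t)=\max_{t-\tau\le s\le t}E(s,t]\ge0,\qquad \Gamma=\avg{a(t)q(t-1)}.
\]
Taking $s=t-\tau$ shows that $\avg q\ge\tau(\kappa-\rho)$. Taking the maximizing $s$ in (\ref{eq:w2}), and using $E(s,i-1]\le q(i-1)$, gives
\begin{equation}\label{eq:q1}
\avg{(1-\chi)m}\ge N\avg{(1-\chi)q}-\tau(\Gamma+\kappa).
\end{equation}

Since $q(t)\le\max\{q(t-1)+e(t),0\}$, we have
\[
\binom{q(t)}2+\chi(t)q(t)\le\binom{q(t-1)+a(t)}2 .
\]
Expanding the right side and averaging,
\begin{equation}\label{eq:q2}
\avg{\chi q}\le\Gamma+\big\langle\tbinom a2\big\rangle .
\end{equation}

Next, order the block starts by time, breaking ties arbitrarily. At time $t$, mark the $q(t)$ latest ones. Since $q(t)\le q(t-1)+a(t)$, an unmarked start is never marked again. Also $q(t)\le A(t-\tau,t]$. So a start at $j$ is marked exactly at times $j,\dots,j+\ell-1$, for some $0\le\ell\le\tau$. It contributes $A(j,j+\ell]-\ell/10$ to $\sum_t(a(t+1)-1/10)q(t)$. Hence
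\begin{equation}\label{eq:q3}
\Gamma\le\frac{\avg q}{10}+\avg{a\sigma},\quad
\sigma(j)\triangleq\max_{0\le\ell\le\tau}\Big(A(j,j+\ell]-\frac\ell{10}\Big).
\end{equation}
Combining (\ref{eq:q1})--(\ref{eq:q3}) gives $\avg{(1-\chi)m}\ge N(\avg q/2-\beta)$, with
\begin{equation}\label{eq:beta}
\beta=5\avg{a\sigma}+\big\langle\tbinom a2\big\rangle+4\kappa .
\end{equation}
This proves (\ref{eq:target}) for all offsets, using only $T_{\min}\ge4N$.

It remains to bound $\E\beta$. Independence gives $\E\binom{a(t)}2\le\kappa^2/2$. Condition on a given user starting a block at $j$. That user has no start in $(j,j+\tau]$, and every other user has at most one, uniformly placed. So the walk $Z_\ell=A(j,j+\ell]-\ell/10$ has exchangeable increments. For such walks, Kac's identity \cite{Kac54,Spitzer56} states that
\[
\E\max_{0\le\ell\le\tau}Z_\ell=\sum_{\ell=1}^\tau\frac{\E\max\{Z_\ell,0\}}{\ell}.
\]
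Here $A(j,j+\ell]$ is a sum of independent Bernoulli variables with total mean at most $\kappa\ell$. A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean. The right side is therefore at most its value for i.i.d.\ Poisson($\kappa$) arrivals.

Kingman's bound \cite{Kingman62} states that a random walk with drift $-\mu<0$ and step variance $v$ has expected supremum at most $v/(2\mu)$. Here this is $\kappa/(1/5-2\kappa)\le5/2$. Thus $\E\beta\le(12.5+\kappa/2+4)\kappa<18\kappa$, and (\ref{eq:gap}) gives (a).

\emph{Part (b).} Since $\kappa\le N/T_{\min}$, the hypothesis implies $\kappa\le1/5$. Now let $\tau=\lceil4N/(1-\kappa)\rceil$, so that $\tau\le\min\{T_{\min},5N\}$ and $\kappa\tau\le N$. Put $f=\kappa-\chi$ and
\[
\Delta(t)=\max_{0\le\ell\le\tau}\big|A(t-\ell,t]-\kappa\ell\big|.
\]
Take $s=t-\ell$ in (\ref{eq:w1}), with $1\le\ell\le\tau$. The subtracted terms $a(j)$ total at most $N$. Replacing $A(j,t]$ by $\kappa(t-j)$ costs at most $(N+\tau)\Delta(t)$. By summation by parts, then replacing $e$ by $f$ costs at most $N\Delta(t)$. So
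\[
\frac{m(t)}N\ge\sum_{i=0}^{\ell-1}\Big(1-\frac{\kappa i}N\Big)f(t-i)-1-7\Delta(t).
\]
Average over a random $\ell\le\tau$ with $\Pr(\ell>i)=(1-i/\tau)/(1-\kappa i/N)$ for $0\le i<\tau$. This is nonincreasing in $i$ because $\kappa\tau\le N$. The sum becomes $F(t)=\sum_{i=0}^{\tau-1}(1-i/\tau)f(t-i)$.

Now $1-\chi=(1-\kappa)+f$, and
\begin{align*}
(1-\kappa)\avg F&=(1-\kappa)\frac{\tau+1}2(\kappa-\rho)\ge2N(\kappa-\rho),\\
\avg{fF}&=\frac12\avg{f^2}+\frac1{2\tau}\Big\langle\Big(\sum_{i=0}^{\tau-1}f(t-i)\Big)^2\Big\rangle\ge0 .
\end{align*}
Hence (\ref{eq:target}) holds with $\beta=1+7\avg\Delta$.

The number of starts in a window of length $\tau$ is at most $N$, has mean $\kappa\tau$, and has variance at most $N$. Given that number, their positions are i.i.d.\ uniform. The empirical distribution function of $k$ i.i.d.\ points has expected uniform error $O(k^{-1/2})$ \cite{DKW56}. So $\E\Delta(t)$ is at most an absolute constant times $\sqrt N$, which gives (b). \hfill$\blacksquare$

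\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}
Fix a downlink slot $t$ and a minimizer $s$ in (\ref{eq:r}). Let $L=|\U\cap(s,t)|\le N$ and $\mathcal A=\{n:s_n>s\}$. For $P\ge1$,
\begin{equation}\label{eq:triv}
\log(1+\gamma_n)\le\log P+\log(1+\|\bm h_n\|^2).
\end{equation}
This handles the $N_t(s)$ users outside $\mathcal A$.

For a set $\mathcal B\subseteq\mathcal A$ of size $K\ge L+2$, let $\mathcal E_{\mathcal B}$ be the event that $\gamma_n\ge4N$ for all $n\in\mathcal B$ and $\prod_{n\in\mathcal B}\gamma_n\ge P^{L+1}$. Outside all these events, the users in $\mathcal A$ with $\gamma_n\ge4N$ either number at most $L+1$ or have $\prod\gamma_n<P^{L+1}$. By (\ref{eq:triv}), inequality (\ref{eq:lin}) follows once we show that $\Pr(\mathcal E_{\mathcal B})=o(1)$.

Factor the current $K\times M$ channel matrix of $\mathcal B$ as $\bm G\bm Q$, where $\bm Q$ has orthonormal rows and depends only on the row space. The $K\times K$ matrix $\bm G$, with rows $\bm g_n^\T$, is independent of $\bm Q$ and has a bounded density. For $j\in\U\cap(s,t)$, put
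\[
\tilde{\bm v}(j)=\sum_{n\in\mathcal B:\,s_n\le j}\bm g_nu_n(j)+\bm Q^*\bm z_0(j),
\]
and collect these vectors in $\tilde V\in\mathbb C^{KL}$. Let $\Theta$ consist of $W$, $\omega$, $\bm Q$, the channels of all other blocks, and all noise except these components $\bm Q^*\bm z_0(j)$.

By induction over slots, $(\Theta,\tilde V)$ determines the inputs and observations of the BS, and all signals sent or received in the other blocks. In particular, it determines the beams at time $t$. Given $(\Theta,\bm G)$, the density of $\tilde V$ is at most $\pi^{-KL}$. With probability $1-o(1)$, we have $\|\bm G\|\le\log P$ and $\|\tilde V\|\le\sqrt P\log P$. Integrating over this ball of values of $\tilde V$,
\begin{equation}\label{eq:vol}
\Pr(\mathcal E_{\mathcal B})\le o(1)+P^{KL+o(1)}\,\mathcal V .
\end{equation}
Here $\mathcal V$ is the supremum, over fixed $\bm Q$ and fixed beams, of the volume of the set of $\bm G$ with $\|\bm G\|\le\log P$ for which $\mathcal E_{\mathcal B}$ holds.

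Fix these, and let $\bm F$ have columns $\bm Q\bm f_n$, $n\in\mathcal B$. Put $\bm S=\bm G\bm F$. On the set in question,
\[
1\le|S_{nn}|^2\le P\log^2P,\qquad\sum_{k\ne n}|S_{nk}|^2\le\frac{|S_{nn}|^2}{\gamma_n}.
\]
Dividing each row of $\bm S$ by its diagonal entry gives a matrix within distance $1/2$ of the identity. So $\bm F$ is invertible, and
\[
\prod_n|S_{nn}|\le2^K|\det\bm S|\le(2\log P)^K|\det\bm F|.
\]
Split the set according to the dyadic ranges of all $|S_{nn}|$ and $\gamma_n$. There are $P^{o(1)}$ pieces. In each, $\bm S$ ranges over a set of volume at most
\[
O\Big(\prod_n\frac{|S_{nn}|^{2K}}{\gamma_n^{K-1}}\Big)\le|\det\bm F|^{2K}P^{-(K-1)(L+1)+o(1)},
\]
where the left side is evaluated at any point of the piece. The map $\bm G\mapsto\bm S$ multiplies volume by $|\det\bm F|^{2K}$. Hence $\mathcal V\le P^{-(K-1)(L+1)+o(1)}$. Since $(K-1)(L+1)-KL=K-L-1\ge1$, the right side of (\ref{eq:vol}) is $o(1)$. \hfill$\blacksquare$

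\section{Proof of Theorem \ref{thm:open}}\label{app:open}
Let $S$ be a set of users and $n\notin S$. Condition on the uplink observations before $t$, the channels of $S$, and the earlier blocks of user $n$. Since the pilots are fixed, $\bm h_n(t)$ is then Gaussian with a deterministic covariance $\sigma_n^2(t,S)\bm I$, and $(1+T_{\max}P)^{-1}\le\sigma_n^2\le1$. Define
\[
\alpha_n(t,S)=\min\Big\{1,\frac{-\log\sigma_n^2(t,S)}{\log(1+NP)}\Big\}.
\]
It is nondecreasing in $S$. Within a block, it starts at zero and is nondecreasing in $t$. Also, $-\log\sigma_n^2\le\alpha_n\log P+O(1)$.

\begin{lemma}\label{lem:hall}
For every $S$, there is a random pilot schedule on $\U$ that serves each $n\notin S$ in each downlink slot $t$ with probability at least $\alpha_n(t,S)$.
\end{lemma}
\begin{IEEEproof}
For a block $b$ of a user outside $S$, write $\alpha_b(t)$ for this quantity and $s_b$ for its first slot. Treat each increment $\alpha_b(t)-\alpha_b(t-1)$ as a demand that can be met by the uplink slots in $[s_b,t)$, each of capacity one. By Hall's theorem, all demands can be met if
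\begin{equation}\label{eq:hall}
\sum_{b\in\mathcal F}\alpha_b(t_b)\le\Big|\U\cap\bigcup_{b\in\mathcal F}[s_b,t_b)\Big|
\end{equation}
for all families $\mathcal F$ of such blocks and all $t_b\in b$.

By splitting $\mathcal F$, assume the union is one interval, containing $L$ uplink slots. Condition on all blocks outside $\mathcal F$, and on all uplink observations up to the end of the interval. The per-antenna covariance of the blocks in $\mathcal F$ is then $(\bm I+\bm U^\dag\bm U)^{-1}$, where $\bm U$ has $L$ rows of squared norm at most $NP$. Its determinant is at least $(1+NP)^{-L}$ by Hadamard's inequality. Expand the determinant as a product of conditional variances, in order of starting time. Each factor is at most the variance defining $\alpha_b(t_b)$, which proves (\ref{eq:hall}).

Since $\alpha_b\le1$, the resulting allocation is a fractional matching between uplink slots and blocks. In a bipartite graph, it is a mixture of matchings, and these are pilot schedules.
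\end{IEEEproof}

\begin{lemma}\label{lem:swap}
Let $i\in S\subset S'$ and $n\in S'\setminus S$. If $s_n\le s_i$ in the downlink slot $t$, then
\begin{multline*}
J(y_n(t)|\bm y_S(t),Y_{S'}^{t-1},W_S,\Omega)\\
\le\iota_i+\alpha_i(t,S'\setminus\{i\})\log P+O(1),
\end{multline*}
where $\iota_i=J(y_i(t)|\bm y_{S\setminus\{i\}}(t),Y_S^{t-1},W_S,\Omega)$.
\end{lemma}
\begin{IEEEproof}
Let $\Omega_0$ consist of $\omega$, the uplink observations before $t$, and the channels of $S'$ up to $t$ except the current channel $\bm h_i$. Inputs up to slot $t$ are functions of $(W,\Omega_0)$, and $\Omega$ is independent of $W$ and the downlink noise. So in both terms $\Omega$ may be replaced by $(\Omega_0,\bm h_i)$.

Given $\Omega_0$, write $\bm h_i=\bm\mu+\sigma\bm g$, with $\bm g$ standard Gaussian and $\sigma^2=\sigma_i^2(t,S'\setminus\{i\})$. Reflecting $\bm g$ along $\bm h_n$ gives
\[
\bm h_i'=\bm h_i-\lambda\bm h_n,\qquad\lambda=2\sigma\bm h_n^\dag\bm g/\|\bm h_n\|^2,
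\]
which has the same conditional law as $\bm h_i$. For downlink slots $j\le t$ of the current block of user $i$, let $y_i'(j)=\bm h_i'^\T\bm x(j)+z'(j)$ with fresh noise. Replacing $\bm h_i$ and these outputs by their primed versions leaves $\iota_i$ unchanged. Hence
\[
\iota_i\ge J\big(y_i'(t)\,\big|\,C,(y_i'(j))_{j<t}\big),
\]
where $C=(\bm y_S(t),Y_{S'}^{t-1},W_S,\Omega_0,\bm h_i)$.

Since $s_n\le s_i$, the channel of user $n$ equals $\bm h_n$ in all these slots. So, given $\lambda$, the combination $y_i'(j)-y_i(j)+\lambda y_n(j)$ is Gaussian noise of variance $2+|\lambda|^2$. For $j<t$, this shows that $y_i'(j)$ carries at most $\E\log(2+|\lambda|^2)=O(1)$ information about $W$ given $C$. Thus $\iota_i\ge J(y_i'(t)|C)-O(1)$. For $j=t$, it shows that
\[
J(y_n(t)|y_i'(t),C)\le\E\log(1+2/|\lambda|^2)\le-\log\sigma^2+O(1).
\]
Finally, $J(y_n(t)|C)\le J(y_i'(t)|C)+J(y_n(t)|y_i'(t),C)$.
\end{IEEEproof}

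We now prove the theorem. Let $k=\lfloor\frac12\log_2N\rfloor$ and $\bar p=2^k/N\le N^{-1/2}$. Give the users independent uniform labels in $[0,1]$, and let $\bar S$ be the set of users with label at most $\bar p$. Put
\[
\bar\alpha_n=\frac1\nu\sum_{t\notin\U}\E\,\alpha_n(t,\bar S\setminus\{n\}).
\]
By Lemma~\ref{lem:hall} with $S=\bar S$, a mixture of pilot schedules serves each user $n$ in a fraction at least $(1-\bar p)\bar\alpha_n$ of the slots.

Let $\mathcal A=\{n:d_n>\bar\alpha_n\}$ and $\delta=\sum_{n\in\mathcal A}(d_n-\bar\alpha_n)$. Let $S_p$ be the set of users in $\mathcal A$ with label at most $p$. Define $\Phi(S)=I(W;Y_S^\nu|W_S,\Omega)$. For $S=S_p$ and $S'=S_{2p}$ with $2p\le\bar p$, Fano's inequality and the chain rule give
\begin{align*}
&\nu\sum_{n\in S'\setminus S}R_n+\Phi(S')\le I(W;Y_{S'}^\nu|W_S,\Omega)\\
&\le\Phi(S)+\sum_{t\notin\U}\sum_{n\in S'\setminus S}J(y_n(t)|\bm y_S(t),Y_{S'}^{t-1},W_S,\Omega).
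\end{align*}

In each slot, list $S'$ from the youngest block to the oldest, breaking ties by index. Match each user of $S'\setminus S$ to an unused earlier member of $S$, whenever one exists. Given $S'$, membership in $S$ is decided by independent fair coins. So the number of unmatched users of $S'\setminus S$ is the maximum of a simple random walk with $|S'|$ steps. By the reflection principle, its mean is at most $\E\sqrt{|S'|}\le\sqrt{2pN}$.

Bound the term of each unmatched user by $\log P+O(1)$, and apply Lemma~\ref{lem:swap} to the matched ones. The chain rule gives $\sum_t\sum_{i\in S}\iota_i\le\Phi(S)$. Also $\alpha_i(t,S'\setminus\{i\})\le\alpha_i(t,\bar S\setminus\{i\})$, and the latter is independent of the label of $i$. With $\psi(p)=\E\,\Phi(S_p)/(p\nu\log P)$, averaging over the labels yields
\[
\psi(2p)+\frac\delta2\le\psi(p)+\sqrt{\frac N{2p}}+o(1).
\]
Sum over $p=2^j/N$ for $0\le j<k$. Since $0\le\psi\le N+o(1)$,
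\[
\frac{k\delta}2\le N+N\sum_{j\ge1}2^{-j/2}+o(1)\le\frac72N+o(1).
\]
Thus the total excess of $\bm d$ over $(1-\bar p)\bar{\bm\alpha}$ is at most $7N/k+\sqrt N+o(1)$. Let $\nu\to\infty$ and then $P\to\infty$ along subsequences on which $\bar{\bm\alpha}$ converges. The limit of $(1-\bar p)\bar{\bm\alpha}$ lies in $\mathcal D_0$, and its coordinatewise minimum with $\bm d$ is the required $\bm d'$. \hfill$\blacksquare$

\end{document}
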